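# Optimal Accuracy of Heterogeneous Distributed Learning with $k$ Uploads per Client

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive communication schemes let clients follow the server's broadcasts while skipping most of their own uploads. We determine how far this can go for smooth convex objectives. With $N$ heterogeneous clients and $k$ uploads per client, the optimal error is of order $N^{-1+1/(2^{k+1}-1)}$. This is $N^{-2/3}$ for one upload, $N^{-6/7}$ for two and $N^{-14/15}$ for three. We also find the exact dependence on the heterogeneity. The rate is attained by an error-feedback method, which improves on the $N^{-1/2}$ rate of SGD even when each client sends a single vector. The lower bound holds for all randomized protocols, with arbitrary triggers, messages of any length and free broadcasts. It also shows that the $N\log\log N$ term in the best known complexity of convex finite-sum minimization is necessary.

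## 1. Introduction

In federated learning, a device can often listen and compute much more cheaply than it can transmit. It is therefore natural to ask what a client must say, in total, over a whole training run. We study this question for

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1N\sum_{i=1}^N f_i(x),$$

where only client $i$ has access to $f_i$.

The PROCRASTINATOR scheme of Avdiukhin et al. (2021) suggests one way to save messages. Each client evaluates gradients along the common trajectory, accumulates what it has not reported, and uploads when a trigger fires. The scheme provably converges on heterogeneous data, but its communication savings are shown only experimentally. This leaves open how few uploads such a scheme could need, and whether a better trigger would need fewer.

We answer both questions for smooth convex losses.

### 1.1. Related Works

**(i) Triggered communication.** LAG (Chen et al., 2018) and LENA (Shokri Ghadikolaei et al., 2021) skip uploads according to data-dependent rules. Avdiukhin et al. (2021) extend the approach of LENA to broadcasts. Both of the latter use error feedback (Stich et al., 2018). Our lower bound covers all such rules.

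**(ii) One upload per client.** One-shot estimation (Zhang et al., 2013; Salehkaleybar et al., 2021) uses simultaneous messages and assumes that the clients sample a common distribution. For arbitrary local functions, the natural baseline is one pass of SGD without replacement. Its known guarantees in the convex case are of order $N^{-1/2}$ (Shamir, 2016; Nagaraj et al., 2019).

**(iii) Lower bounds.** Arjevani & Shamir (2015) and Woodworth et al. (2021) bound the number of rounds, and Tyurin (2025) bounds the running time under sparsification. These results do not count individual self-triggered messages.

The closest results concern finite sums, where each gradient query can be viewed as an upload. For $L$-smooth convex components on a ball of radius $D$, Woodworth & Srebro (2016) prove that error $\varepsilon\le LD^2/N$ requires $\Omega(N+\sqrt{NLD^2/\varepsilon})$ queries. Improving on Allen-Zhu (2017) and Lan et al. (2019), Song et al. (2020) achieve $O(N\log\log N+\sqrt{NLD^2/\varepsilon})$. Their method already approaches error $1/N$ doubly exponentially, with each epoch using a full gradient and further sampled gradients. To our knowledge, it was not known whether the $\log\log N$ factor is necessary, or what the optimal error is for any fixed number of uploads.

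### 1.2. Our contributions

Let $D$ bound the initial distance to a minimizer, and let $\zeta^2$ bound the mean squared local gradient there. Define

$$H=\frac{N\zeta^2}{L^2D^2},\qquad \kappa_k=\min\Big\{H^{1/(2^{k+1}-1)},\;N^{1/(2^k-1)}\Big\}.$$

**Theorem 1** (Informal, see Theorems 6 and 9). *Let the local functions be convex and $L$-smooth, and let $H\ge1$. In high dimension, the optimal worst-case error with $k$ uploads per client is*

$$\Theta\Big(\frac{LD^2}{N}\,\kappa_k\Big)$$

*for every fixed $k$. The constants are independent of $k$ when $k\le\log_2\log_2\min\{H,N\}-6$.*

For $\zeta=LD$ this gives the rates in the abstract. Exponents of a similar form appear in batched bandits (Perchet et al., 2016). The theorem has three consequences.

- **One vector per client beats SGD.** It suffices for error $O\big((L\zeta^2D^4/N^2)^{1/3}+LD^2/N\big)$.
- **Data-dependent triggers cannot improve the worst-case rate.** Our algorithm draws its upload times in advance. The lower bound allows any trigger, and it lets the clients pool their $kN$ uploads.
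- **The finite-sum gap closes.** For $\varepsilon\le LD^2/N$, the randomized query complexity is $\Theta(N\log\log N+\sqrt{NLD^2/\varepsilon})$ (Corollary 10).

## 2. Preliminaries

We write $\operatorname{avg}_i$ for $\frac1N\sum_{i=1}^N$ and $s\wedge t$ for $\min\{s,t\}$. The initial point is $x_0$.

**Assumption A.** *Every $f_i$ is convex and $L$-smooth.*

**Assumption B.** *The function $f$ has a minimizer $x^\star$ with $\|x^\star-x_0\|\le D$.*

**Assumption C.** *The vectors $\xi_i=\nabla f_i(x^\star)$ satisfy $\operatorname{avg}_i\|\xi_i\|^2\le\zeta^2$.*

The dissimilarity condition $\|\nabla f_i-\nabla f\|^2\le\alpha\|\nabla f\|^2+\beta$ of Avdiukhin et al. (2021) implies Assumption C with $\zeta^2=\beta$. Our hard instances satisfy that condition with $\alpha=0$, so Theorem 1 holds under either assumption. We take $H\ge1$ throughout. For the upper bound this can be arranged by increasing $\zeta$.

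Let $B_i(x,y)=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle$. Assumption A gives the standard inequality $B_i(x,y)\ge\|\nabla f_i(x)-\nabla f_i(y)\|^2/(2L)$, and hence

$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle.\tag{1}$$

**Protocols.** A protocol runs for at most $J$ steps, where $J$ is any finite number. In each step, every client may query the value and gradient of its own function at any point. It then decides whether to upload a message, which may have any length.

Broadcasts are free, so all parties see all earlier uploads and know who stayed silent. A client's actions may depend on this record, on its own oracle answers and on shared randomness. The output depends on the record and the randomness.

Since local computation is not charged, we work with exact gradients. The dimension in the lower bound depends on $J$. Some such condition is needed, since otherwise a client could learn its whole function and upload it.

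## 3. Algorithm and Analysis

### 3.1. Algorithm

The algorithm makes $k$ passes of $T$ slots each, where $2\le T\le N$. Set

$$\theta=\frac TN,\qquad \omega=\frac1{T^2},\qquad \frac1{n_t}=\frac1N+(t-1)\omega,\qquad h_t=1-\frac{n_{t+1}}{n_t}=\omega n_{t+1}.$$

Note that $1/n_t\le2/T$ for $t\le T+1$.

Each client independently draws a slot $\tau_i\in\{1,\dots,T+1\}$ with $\Pr(\tau_i\ge t)=n_t/N$ and keeps it for all passes. Thus $n_t$ is the expected number of clients still silent at the start of slot $t$, and each of them speaks in that slot with probability $h_t$.

Later passes reuse a few gradients from the preceding pass. A random *anchor map* $\sigma$ has $\sigma(1)=1$. On each range $2^j\le t<2^{j+1}$ with $j\ge1$, it takes a single value, drawn uniformly from $\{2^{j-1},\dots,2^j-1\}$. Hence

$$\sigma(t)\le t,\qquad \sum_t\Pr(\sigma(t)=s)\le3\quad\text{for every }s.\tag{2}$$

Draw independent public anchor maps $\sigma_2,\dots,\sigma_k$. Let $x_p^t$ be the iterate in slot $t$ of pass $p$. The *drift* of client $i$ in pass $p\ge2$ is

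$$d_i^t=\nabla f_i\big(x_{p-1}^{\sigma_p(t)}\big),\qquad t\le\tau_i\wedge T.$$

In pass 1 all drifts are zero.

---

**Algorithm 1** LISTENER

**parameters:** passes $k$, slots $T$, step sizes $\gamma_1,\dots,\gamma_k$

**For** $p=1,\dots,k$:

1. Set $x_p^1\leftarrow x_0$, server sum $M\leftarrow0$, and client errors $e_i\leftarrow0$.
2. **For** $t=1,\dots,T$:
   - The server **broadcasts** $x_p^t$.
   - Each client with $\tau_i\ge t$ computes $g_i^t=\nabla f_i(x_p^t)$.
   - If $\tau_i>t$, the client stays silent and sets $e_i\leftarrow e_i+\omega g_i^t$.
   - If $\tau_i=t$, the client **uploads** $m_i=g_i^t/n_t-e_i$. If $p<k$, it attaches its drifts for the next pass.
   - The server computes
   $$G^t=M+\frac1{h_t}\sum_{i:\tau_i=t}\Big(m_i-\frac{d_i^t}N\Big)+\frac1N\sum_{i:\tau_i\ge t}d_i^t.$$
   - It sets $x_p^{t+1}\leftarrow x_p^t-\gamma_pG^t$ and $M\leftarrow M+\sum_{i:\tau_i=t}m_i$.
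3. If $p<k$, each client with $\tau_i=T+1$ **uploads** its drifts for the next pass.

**Output** $\hat x=\frac1T\sum_{t=1}^Tx_k^t$ if $|\{i:\tau_i\ge t\}|\le2n_t$ for all $t\le T$. Otherwise output $x_0$.

---

Each client uploads at most once per pass. Its drifts are available at that moment because $\sigma(t)\le t$. A message contains $O(\log N)$ vectors, and only one vector in the last pass. For $k=1$ the server's rule simplifies to $x^{t+1}=x_0-\gamma_1T^2M/n_{t+1}$, where $M$ is the sum of the messages received through slot $t$.

With the convention $g_i^0=0$, the message can be written as

$$m_i=\sum_{s\le\tau_i}\frac{g_i^s-g_i^{s-1}}{n_s}.$$

A client that speaks late therefore reports gradient changes on behalf of those who spoke early. This is the randomized telescoping sum of Rhee & Glynn (2015), applied to gradient differences as in SARAH (Nguyen et al., 2017). The drifts are control variates in the sense of Johnson & Zhang (2013).

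The rate for $k=1$ reflects a balance. About $T$ clients are never heard, which leaves an uncertainty of order $\zeta\sqrt T/N$ in the gradient. Meanwhile $T$ gradient steps leave error $LD^2/T$.

### 3.2. Convergence Analysis

We first bound the error as measured by clients who have not yet spoken. We then transfer the bound to all clients by a stability argument, following Bousquet & Elisseeff (2002), Hardt et al. (2016) and Lei & Ying (2020). The lemmas are proved in Appendix A. Sums over $t$ run from $1$ to $T$.

Let $\mathcal F_t$ be generated by the anchor maps and $(\tau_i\wedge t)_{i\le N}$. A sequence is *predictable* if its $t$-th term is $\mathcal F_t$-measurable. Define

$$w_i^t=\frac{\mathbf 1\{\tau_i\ge t\}}{n_t},\qquad z_i^t=\frac{\mathbf 1\{\tau_i=t\}}{h_t}-\mathbf 1\{\tau_i\ge t\}.$$

Each $w_i^t$ is a martingale in $t$ with $w_i^1=1/N$. Given $\mathcal F_t$, the variables $z_i^t$ are independent and centered, with variance $\mathbf 1\{\tau_i\ge t\}(1-h_t)/h_t=T^2w_i^t$. So for $\mathcal F_t$-measurable vectors $X_i$,

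$$\mathbb E\Big[\big\|\textstyle\sum_iz_i^tX_i\big\|^2\,\Big|\,\mathcal F_t\Big]=T^2\sum_iw_i^t\|X_i\|^2.\tag{3}$$

For a sequence of vectors $u=(u^t)$, put

$$\hat u^t=\frac{u^t}{n_t}-\omega\sum_{s<t}u^s,\qquad \Gamma_i^t[u]=\hat u^{t\wedge\tau_i}+z_i^t\hat u^t.$$

**Lemma 2.** *The iterates of every pass are predictable, and*

$$G^t=\sum_i\Gamma_i^t[g_i-\xi_i]+\frac1N\sum_iz_i^t(\xi_i-d_i^t).$$

The filtration follows slots across all passes at once. The anchors make this possible: the drift used in slot $t$ does not reveal when a silent client will speak.

A *cutoff* is a predictable nonincreasing sequence $\chi^t\in\{0,1\}$ such that $\chi^t=1$ implies $\sum_iw_i^t\le3$. The next lemma compares two sequences, and we apply it twice.

**Lemma 3.** *Let $y^t,\tilde y^t$ be predictable. Put $\delta^t=y^t-\tilde y^t$ and $u_i^t=\nabla f_i(y^t)-\nabla f_i(\tilde y^t)$. Suppose that $\delta^1$ is deterministic and*

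$$\delta^{t+1}=\delta^t-\gamma\Big(\sum_i\Gamma_i^t[u_i]+\nu^t+\beta^t\Big),\qquad 0<\gamma\le\frac1{88L},$$

*where $\mathbb E[\nu^t\mid\mathcal F_t]=0$ and $\beta^t$ is predictable. For a cutoff $\chi$, define*

$$Q=\sum_t\mathbb E\Big[\chi^t\sum_iw_i^t\langle u_i^t,\delta^t\rangle\Big],\qquad Y=\|\delta^1\|^2+\gamma^2\sum_t\mathbb E\big[\chi^t\big(2\|\nu^t\|^2+10T\|\beta^t\|^2\big)\big].$$

*Then $\gamma Q\le Y$ and $\max_{t\le T}\mathbb E[\chi^t\|\delta^t\|^2]\le2Y$.*

From now on, take

$$T=\big\lfloor NH^{-1/(2^{k+1}-1)}\big\rfloor,\qquad \gamma_p=\frac{\theta^{\,2^{k-p+1}-2}}{88L}\quad(0\le p\le k),\tag{4}$$

and assume $T\ge2$. These step sizes satisfy

$$\gamma_p\le\gamma_k=\frac1{88L},\qquad \gamma_{p-1}=88L\theta^2\gamma_p^2.\tag{5}$$

Let $\chi^t$ be the indicator that $\sum_iw_i^s\le3$ for all $s\le t$. Let $Q_p$ be the quantity $Q$ for $y^t=x_p^t$ and $\tilde y^t=x^\star$ with this cutoff. Put $Q_0=T\zeta^2/L$.

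**Lemma 4.** *For $0\le p\le k$, we have $Q_p\le2D^2/\gamma_p$.*

For a client $a$, let $x_{p,a}^t$ and $\chi_a^t$ be the values of $x_p^t$ and $\chi^t$ when $\tau_a$ is replaced by $T+1$. They are independent of $\tau_a$. By predictability, they equal the original values on $\{\tau_a\ge t\}$. Define

$$S_p(a)=\sum_t\mathbb E\big[\chi_a^t\langle\nabla f_a(x_{p,a}^t)-\xi_a,\;x_{p,a}^t-x^\star\rangle\big].$$

Since $\mathbb Ew_a^t=1/N$, we obtain

$$\operatorname{avg}_aS_p(a)=Q_p\qquad(p\ge1).\tag{6}$$

**Lemma 5.** *For every $t\le T$, we have $\operatorname{avg}_a\mathbb E[\chi_a^t\|x_k^t-x_{k,a}^t\|^2]\le24D^2/T$.*

**Theorem 6.** *Under Assumptions A–C, Algorithm 1 with parameters (4) and $T\ge2$ satisfies*

$$\mathbb Ef(\hat x)-f(x^\star)\le\frac{201LD^2}T.$$

*Consequently, for all $N,k,d$, some protocol with at most $k$ uploads per client has expected error at most $402LD^2\kappa_k/N$.*

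*Proof.* For any $x,x'$, put $v=\nabla f_a(x')-\xi_a$. Smoothness and Young's inequality give

$$B_a(x,x^\star)\le B_a(x',x^\star)+\frac{\|v\|^2}{2L}+L\|x-x'\|^2\le\langle v,x'-x^\star\rangle+L\|x-x'\|^2.\tag{7}$$

The last step uses $\|v\|^2/(2L)\le B_a(x^\star,x')$.

Let $\mathcal G$ be the event that $\sum_iw_i^t\le2$ for all $t\le T$. Replacing $\tau_a$ by $T+1$ increases this sum by at most $2/T\le1$. So every $\chi_a^t$ equals $1$ on $\mathcal G$.

We have $f(x)-f(x^\star)=\operatorname{avg}_aB_a(x,x^\star)$. Apply (7) with $x=x_k^t$ and $x'=x_{k,a}^t$. Convexity, (6) and Lemmas 4 and 5 give

$$\mathbb E\big[\mathbf 1_{\mathcal G}(f(\hat x)-f(x^\star))\big]\le\frac{Q_k}T+\frac{24LD^2}T\le\frac{200LD^2}T.$$

The martingale $\sum_iw_i^t$ starts at $1$ and has variance at most $1/n_T\le2/T$. Kolmogorov's inequality gives $\Pr(\mathcal G^c)\le2/T$. On $\mathcal G^c$ the output is $x_0$, whose error is at most $LD^2/2$. This proves the first claim.

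It follows that error $402LD^2H^{1/(2^{k+1}-1)}/N$ is attainable. If (4) gives $T<2$, the point $x_0$ already meets this bound.

It remains to attain the second term in $\kappa_k$. For $k=1$, output $x_0$. For $k\ge2$, use the first upload to send $\nabla f_i(x_0)$, and replace $f_i$ by $f_i-\langle\nabla f_i(x_0)-\nabla f(x_0),\cdot\rangle$. The average is unchanged, and Assumption C now holds with $\zeta=LD$. Apply the bound above with $H=N$ and $k-1$ uploads. ∎

## 4. Lower Bound

The hard instance is a chain of levels. Each level hides a direction that can be found only by combining vectors from many clients. A gate keeps the next level invisible until that direction is found. Gated chains appear in Carmon et al. (2020), gates requiring several coordinates in Tyurin (2025), and hiding by random rotations in Woodworth & Srebro (2016). Our gates are nonconvex, and we use the strong convexity of each level to compensate for its gate. This limits how strong the next level can be, and it produces the repeated square roots in the rate.

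Fix $n$ levels with positive parameters $s_\ell\le1$, $\rho_\ell$ and $c_\ell$. We call them *admissible* if

$$\sum_\ell\rho_\ell^2\le1,\qquad s_\ell\rho_\ell\le c_\ell,\qquad 49c_{\ell+1}^2=c_\ell s_\ell\rho_\ell\quad(\ell<n),$$

$$\mu_\ell:=\frac{c_\ell s_\ell}{\rho_\ell}\le1,\qquad M_\ell:=\Big\lfloor\frac N{1+2Ns_\ell^2}\Big\rfloor\ge1.$$

In particular $c_{\ell+1}\le c_\ell/7$. Choose $0<\eta\le1/20$ with $3n\eta^2\le1$, $2\eta\le c_n$ and $17\eta c_1\le\min_\ell\mu_\ell$.

Split $\mathbb R^d$ into $n$ orthogonal blocks, each of dimension at least $d'$. Let $P_\ell$ be the projection on block $\ell$. In that block choose orthonormal vectors $u_\ell,b_{\ell,1},\dots,b_{\ell,N}$, and set

$$a_{\ell,i}=b_{\ell,i}-\operatorname{avg}_jb_{\ell,j}+s_\ell u_\ell.$$

Then $\|a_{\ell,i}\|^2\le2$ and $\operatorname{avg}_ia_{\ell,i}=s_\ell u_\ell$.

Let $\phi(r)$ equal $0$ for $r\le0$, $r^2/2$ on $[0,1]$, and $r-1/2$ for $r\ge1$. Define

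$$\psi_\ell(x)=\big(1-2\|P_\ell x/\rho_\ell-u_\ell\|^2\big)_+^2,\qquad R(x)=2+\phi(\|x\|-1)\ge\|x\|.$$

The initial point is $0$, and the local functions are

$$f_i(x)=\sum_{\ell=1}^n\frac{\mu_\ell}2\|P_\ell x\|^2-c_1\langle a_{1,i},x\rangle+\sum_{\ell=2}^nc_\ell^2\,\phi\Big(3\psi_{\ell-1}(x)-\frac{\langle a_{\ell,i},x\rangle+\eta R(x)}{c_\ell}\Big).\tag{8}$$

The next two lemmas are proved in Appendix B.

**Lemma 7.** *Each $f_i$ is convex and $12$-smooth, and $\|\nabla f_i-\nabla f\|\le2c_1$ everywhere. The minimizer of $f$ is $x^\star=\sum_\ell\rho_\ell u_\ell$. If $\psi_n(x)=0$, then $f(x)-f(x^\star)\ge c_ns_n\rho_n/8$.*

**Lemma 8.** *Choose the orthonormal vectors uniformly at random, independently across blocks. Let $d'\ge C\eta^{-2}(NJ+n)$, where $C$ is a sufficiently large absolute constant. For any protocol with at most $J$ steps and fewer than $\sum_\ell M_\ell$ uploads, the output satisfies $\psi_n(\hat x)=0$ with probability at least $1/2$.*

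**Theorem 9.** *Let $N\ge2$, $H\ge1$ and $k,J\ge1$, and let $d$ be sufficiently large. Consider any protocol with at most $J$ steps and at most $kN$ uploads in total. There is an instance satisfying Assumptions A–C, with $\|\nabla f_i-\nabla f\|\le\zeta$ everywhere, on which*

$$\mathbb Ef(\hat x)-f(x^\star)\ge c\,\frac{LD^2\kappa_k}N.$$

*Here $c=2^{-31}$ if $\kappa_k\ge2^{23}$, and $c=2^{-32}49^{-(3k+1)}$ otherwise.*

*Proof.* Suppose that admissible parameters satisfy

$$4Nc_1^2\le H,\qquad \sum_\ell M_\ell>kN.\tag{9}$$

By Lemma 7, the functions $\frac{LD^2}{12}f_i((x-x_0)/D)$ satisfy all the required assumptions. By Lemmas 7 and 8, some choice of the orthonormal vectors gives expected error at least

$$LD^2c_ns_n\rho_n/192.\tag{10}$$

It remains to choose the parameters.

*Case $\kappa_k\ge2^{23}$.* Put $K=2^{-23}\kappa_k\ge1$, $s=(48KN)^{-1/2}$ and $n=k+1$. Since $N\ge\kappa_k^{2^k-1}$,

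$$N/K\ge2^{23(2^k-1)}\ge18(k+1).\tag{11}$$

For the last level, take

$$c_n=\sqrt{K/N},\qquad \rho_n=1/2,\qquad s_n=2c_n.$$

For $\ell=k,\dots,1$, take

$$s_\ell=2^{\ell-k}s,\qquad \rho_\ell=2^{\ell-k-1},\qquad c_\ell=\frac{49c_{\ell+1}^2}{s_\ell\rho_\ell}.$$

Then $\sum_\ell\rho_\ell^2<1$ and every $s_\ell\le1$. The ratios $\lambda_\ell=c_\ell/(s_\ell\rho_\ell)$ satisfy

$$\lambda_n=1,\qquad \lambda_k=9408K^2,\qquad \lambda_\ell=784\lambda_{\ell+1}^2\quad(\ell<k).$$

So all of them are at least $1$, and $784\lambda_1=(784\lambda_k)^{2^{k-1}}\le(2^{23}K^2)^{2^{k-1}}$. Using $s_1\rho_1\le s/2$, we get

$$4Nc_1^2\le Ns^2\lambda_1^2\le\frac{(2^{23}K^2)^{2^k}}K\le\kappa_k^{2^{k+1}-1}\le H.$$

For $\ell\le k$,

$$\mu_\ell^2=4s^2c_\ell^2\le4s^2c_1^2\le\frac{(2^{23}K^2)^{2^k}}{K^2N^2}\le\frac{\kappa_k^{2^{k+1}-2}}{N^2}\le1.$$

By (11), we also have $\mu_n=4K/N\le1$ and $M_\ell\ge1$ for all $\ell$. So the parameters are admissible. Finally,

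$$\sum_\ell M_\ell>\sum_{\ell\le k}(N-2N^2s_\ell^2)+\frac N{1+8K}-(k+1)\ge kN-\frac N{18K}+\frac N{9K}-(k+1)\ge kN.$$

Thus (9) holds, and (10) equals $LD^2K/(192N)$.

*Case $\kappa_k<2^{23}$.* Take $n=3k+1$, $s_\ell=(2N)^{-1/2}$, $\rho_\ell=7^{-\ell}$ and $c_\ell=s_\ell\rho_\ell$. These parameters are admissible. We have $4Nc_1^2\le1$ and $M_\ell=\lfloor N/2\rfloor\ge N/3$, so (9) holds. Now (10) equals $49^{-n}LD^2/(384N)$. ∎

In the first case $\eta=N^{-3}$ is a valid choice, so a dimension polynomial in $N$ and $J$ suffices.

**Corollary 10.** *Consider minimizing an average of $N$ convex $L$-smooth functions over a ball of radius $D$, where each query returns the value and gradient of one component. For $\varepsilon\le LD^2/N$ and sufficiently large dimension, the number of queries that a randomized algorithm needs for expected error $\varepsilon$ is*

$$\Theta\Big(N\log\log N+\sqrt{NLD^2/\varepsilon}\Big).$$

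*Proof.* The upper bound is due to Song et al. (2020), and the second term of the lower bound to Woodworth & Srebro (2016).

For the first term, we may assume that $N$ is large. Put $k=\lfloor\log_2\log_2N\rfloor-6$ and $\zeta=LD$, so that $\kappa_k>2^{32}$. An algorithm making at most $kN$ queries is a protocol with at most $kN$ steps and uploads. By Theorem 9, its expected error exceeds $LD^2/N$ on an instance whose minimizer lies in the ball. ∎

## 5. Conclusion

For smooth convex losses, we determined the accuracy that $k$ uploads per client can buy. Error feedback with random upload times attains it, and no triggering rule improves it in the worst case. When $\zeta=LD$, reaching error of order $LD^2/N$ takes about $\log_2\log_2N$ uploads per client.

Algorithm 1 uses $O(LD^2/\varepsilon)$ broadcasts per pass, where $\varepsilon$ is its error bound. This is the count of gradient descent. We do not know whether the accelerated count $O(\sqrt{LD^2/\varepsilon})$ is possible at the same upload budget, or whether one vector per message suffices for $k\ge2$.

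## A. Convergence Proof

In the analysis, $g_i^t$ and $d_i^t$ are defined by their formulas for all $t\le T$, whether or not the client computes them. The probability space is finite, so all expectations are finite. For any sequence $u$ and $t\le T$, Cauchy–Schwarz gives

$$\|\hat u^t\|^2\le\frac2{n_t^2}\|u^t\|^2+\frac2{T^3}\sum_{s<t}\|u^s\|^2.\tag{12}$$

### A.1. Proof of Lemma 2

By definition, $\Gamma_i^t[u]$ equals $\hat u^{\tau_i}$ if $\tau_i<t$, equals $\hat u^t/h_t$ if $\tau_i=t$, and is zero if $\tau_i>t$. Since $m_i=\hat g_i^{\tau_i}$,

$$G^t=\sum_i\Gamma_i^t[g_i]-\frac1N\sum_iz_i^td_i^t.$$

This expression involves only $(\tau_i\wedge(t+1))_i$, the anchor maps, and iterates of passes $p$ and $p-1$ with slot index at most $t$. Predictability follows by induction on $p$ and $t$.

For the constant sequence $u^t=\xi_i$, we have $\hat u^t=\xi_i/N$. Hence $\Gamma_i^t[\xi_i]=(1+z_i^t)\xi_i/N$. The formula follows from linearity and $\sum_i\xi_i=0$. ∎

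### A.2. Proof of Lemma 3

**Splitting the update.** We have $z_i^s=-1$ for $s<\tau_i$, $\omega z_i^s=1/n_s$ for $s=\tau_i$, and $z_i^s=0$ afterwards. Therefore

$$\hat u_i^{t\wedge\tau_i}=w_i^tu_i^t+\omega\sum_{s<t}z_i^su_i^s.$$

It follows that $\sum_i\Gamma_i^t[u_i]=U^t+V^t+W^t$, where

$$U^t=\sum_iw_i^tu_i^t,\qquad V^t=\omega\sum_{s<t}\sum_iz_i^su_i^s,\qquad W^t=\sum_iz_i^t\hat u_i^t.$$

The terms $U^t$ and $V^t$ are predictable, and $\mathbb E[W^t\mid\mathcal F_t]=0$.

**Bounding the three terms.** Put $q^t=\mathbb E[\chi^t\sum_iw_i^t\|u_i^t\|^2]$. By (1), $\sum_tq^t\le LQ$. The cutoff and Cauchy–Schwarz give

$$\sum_t\mathbb E[\chi^t\|U^t\|^2]\le3LQ.$$

When $\chi^t=1$, the vector $V^t$ equals $\omega\sum_{s<t}\chi^s\sum_iz_i^su_i^s$, which is a sum of martingale differences. By (3),

$$\mathbb E[\chi^t\|V^t\|^2]\le\omega^2T^2\sum_{s<t}q^s\le\frac{LQ}{T^2}.\tag{13}$$

For $s\le t$, we have $\chi^t\le\chi^s$, and the weights are martingales. Hence

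$$\mathbb E\Big[\chi^t\sum_iw_i^t\|u_i^s\|^2\Big]\le q^s.\tag{14}$$

Combining (3), (12), (14) and $1/n_t\le2/T$ gives $\mathbb E[\chi^t\|W^t\|^2]\le8q^t+2LQ/T$. The sum of these bounds is at most $10LQ$. Since $W^t$ is conditionally centered,

$$\sum_t\mathbb E[\chi^t\|U^t+V^t+W^t\|^2]\le(6+2+10)LQ=18LQ.\tag{15}$$

**The recursion.** Define $\bar\delta^1=\delta^1$ and $\bar\delta^{t+1}=\bar\delta^t+\chi^t(\delta^{t+1}-\delta^t)$. Then $\bar\delta^t=\delta^t$ whenever $\chi^t=1$, and

$$\begin{aligned}\mathbb E\|\bar\delta^{t+1}\|^2={}&\mathbb E\|\bar\delta^t\|^2-2\gamma\,\mathbb E[\chi^t\langle U^t,\delta^t\rangle]-2\gamma\,\mathbb E[\chi^t\langle V^t+\beta^t,\delta^t\rangle]\\&+\gamma^2\,\mathbb E[\chi^t\|U^t+V^t+W^t+\nu^t+\beta^t\|^2].\end{aligned}$$

The terms $\mathbb E[\chi^t\langle U^t,\delta^t\rangle]$ are nonnegative and sum to $Q$. Young's inequality gives

$$2\gamma|\langle V^t+\beta^t,\delta^t\rangle|\le\frac{\|\delta^t\|^2}{4T}+8T\gamma^2\big(\|V^t\|^2+\|\beta^t\|^2\big).$$

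By (15), the last terms of the recursion sum to at most

$$36\gamma^2LQ+2\gamma^2\sum_t\mathbb E[\chi^t(\|\nu^t\|^2+\|\beta^t\|^2)].$$

Let $\Delta=\max_{t\le T+1}\mathbb E\|\bar\delta^t\|^2$. Summing the recursion and using (13), we find that both $\Delta$ and $2\gamma Q$ are at most

$$X:=Y+\Delta/4+44\gamma^2LQ.$$

Since $44\gamma L\le1/2$, this gives $X\le Y+X/4+X/4$. Hence $X\le2Y$, which proves both claims. ∎

We record a consequence of (2) and (14). If $\sigma$ is an anchor map independent of $(u,w,\chi)$, then

$$\sum_t\mathbb E\Big[\chi^t\sum_iw_i^t\|u_i^{\sigma(t)}\|^2\Big]\le3LQ.\tag{16}$$

### A.3. Proof of Lemma 4

For $p=0$, the choice (4) gives

$$\gamma_0Q_0=\frac{D^2H\theta^{2^{k+1}-1}}{88}\le2D^2.$$

Let $p\ge1$. By Lemma 2, we may apply Lemma 3 with $\beta^t=0$ and $\nu^t=\frac1N\sum_iz_i^t(\xi_i-d_i^t)$. By (3),

$$\sum_t\mathbb E[\chi^t\|\nu^t\|^2]=\theta^2\sum_t\mathbb E\Big[\chi^t\sum_iw_i^t\|\xi_i-d_i^t\|^2\Big]\le3\theta^2LQ_{p-1}.$$

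For $p=1$, the inequality follows from Assumption C. For $p\ge2$, it follows from (16), because $\sigma_p$ is independent of the upload slots and the earlier iterates. By induction and (5),

$$\gamma_pQ_p\le D^2+6L\theta^2\gamma_p^2\cdot\frac{2D^2}{\gamma_{p-1}}=\Big(1+\frac{12}{88}\Big)D^2\le2D^2.\qquad∎$$

### A.4. Proof of Lemma 5

Fix a client $a$ and a pass $p$. A prime denotes a quantity in the run with $\tau_a$ replaced by $T+1$. This replacement can only increase the weights, so $\chi_a$ is a cutoff for the original run. Put

$$v^t=\nabla f_a(x_{p,a}^t)-\xi_a,\qquad r^t=\xi_a-d_a'^{\,t}.$$

Both sequences are predictable and independent of $\tau_a$.

**The difference of the two runs.** In the primed run, client $a$ has $\Gamma_a^t=0$ and $z_a^t=-1$ for all $t\le T$. For the other clients, $\Gamma_i^t$ and $z_i^t$ are unchanged. Subtracting the two instances of Lemma 2 gives

$$G^t-G'^{\,t}=\sum_i\Gamma_i^t[g_i-g_i']+\nu_1^t+\nu_2^t+\beta^t,$$

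where

$$\nu_1^t=\frac1N\sum_iz_i^t(d_i'^{\,t}-d_i^t),\qquad \nu_2^t=z_a^t\Big(\hat v^t+\frac{r^t}N\Big),\qquad \beta^t=\hat v^{t\wedge\tau_a}+\frac{r^t}N.$$

So Lemma 3 applies to $x_p^t-x_{p,a}^t$, with $\delta^1=0$, $\nu^t=\nu_1^t+\nu_2^t$ and cutoff $\chi_a$. Denote its quantities by $Q_p(a)$ and $Y_p(a)$. Set $Q_0(a)=Y_0(a)=0$ and $S_0(a)=T\|\xi_a\|^2/L$. Then $\operatorname{avg}_aS_0(a)\le Q_0$.

**Bounding the centered terms.** By (1) and (2),

$$\sum_t\mathbb E[\chi_a^t\|v^t\|^2]\le LS_p(a),\qquad \sum_t\mathbb E[\chi_a^t\|r^t\|^2]\le3LS_{p-1}(a).$$

By (12),

$$\sum_t\mathbb E[\chi_a^t\|\hat v^t\|^2]\le\frac{10LS_p(a)}{T^2}.\tag{17}$$

From (3) and (16),

$$\sum_t\mathbb E[\chi_a^t\|\nu_1^t\|^2]\le3\theta^2LQ_{p-1}(a).$$

From (3), independence of $\tau_a$, and $\mathbb Ew_a^t=1/N\le1/T$,

$$\sum_t\mathbb E[\chi_a^t\|\nu_2^t\|^2]\le\frac LT\big(20S_p(a)+6\theta^2S_{p-1}(a)\big).$$

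**Bounding the predictable term.** For $s\le T$, we have $\Pr(\tau_a=s)=\omega n_sn_{s+1}/N\le n_s^2/T^3$. These probabilities also sum to at most $1$. Using the first fact for the first term of (12), and the second fact for the second term, we get

$$\sum_{s\le T}\Pr(\tau_a=s)\,\mathbb E[\chi_a^s\|\hat v^s\|^2]\le\frac{4LS_p(a)}{T^3}.$$

Independence of $\tau_a$ and monotonicity of $\chi_a$ now give

$$\mathbb E[\chi_a^t\|\hat v^{t\wedge\tau_a}\|^2]\le\frac{4LS_p(a)}{T^3}+\mathbb E[\chi_a^t\|\hat v^t\|^2].$$

Together with (17), this yields

$$T\sum_t\mathbb E[\chi_a^t\|\beta^t\|^2]\le\frac LT\big(28S_p(a)+6\theta^2S_{p-1}(a)\big).$$

**Combining the bounds.** We have shown that

$$Y_p(a)\le12L\theta^2\gamma_p^2Q_{p-1}(a)+\frac{L\gamma_p^2}T\big(360S_p(a)+84\theta^2S_{p-1}(a)\big).$$

Lemma 3 gives $Q_{p-1}(a)\le Y_{p-1}(a)/\gamma_{p-1}$. Put $\bar Y_p=\operatorname{avg}_aY_p(a)$. Averaging over $a$ and using (5), (6) and Lemma 4,

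$$\bar Y_p\le\frac{12}{88}\bar Y_{p-1}+\frac{720+168}{88}\cdot\frac{D^2}T.$$

Since $\bar Y_0=0$, induction gives $\bar Y_p\le12D^2/T$. The second conclusion of Lemma 3 completes the proof. ∎

## B. Lower Bound Proof

### B.1. Proof of Lemma 7

All gradients below are locally Lipschitz, so it suffices to bound Hessians almost everywhere. Direct differentiation gives

$$\|\nabla\psi_\ell\|^2\le\frac5{\rho_\ell^2},\qquad -\frac8{\rho_\ell^2}P_\ell\preceq\nabla^2\psi_\ell\preceq\frac{16}{\rho_\ell^2}P_\ell,\qquad \|\nabla R\|\le1,\qquad 0\preceq\nabla^2R\preceq I.$$

For $\ell\ge2$, put $v_\ell=3c_\ell\nabla\psi_{\ell-1}-a_{\ell,i}-\eta\nabla R$. The $\ell$-th term of the last sum in (8) has gradient $c_\ell\phi'v_\ell$ and Hessian

$$\phi''v_\ell v_\ell^\top+\phi'\big(3c_\ell^2\nabla^2\psi_{\ell-1}-c_\ell\eta\nabla^2R\big),$$

where $\phi',\phi''\in[0,1]$. Admissibility gives $c_\ell^2/\rho_{\ell-1}^2=\mu_{\ell-1}/49$ and $\sum_{\ell\ge2}c_\ell\le c_1/6$. In particular $\|3c_\ell\nabla\psi_{\ell-1}\|\le1$.

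**Convexity.** By the choice of $\eta$,

$$\nabla^2f_i\succeq\Big(1-\frac{24}{49}\Big)\sum_\ell\mu_\ell P_\ell-\frac{\eta c_1}6I\succeq\frac12\sum_\ell\mu_\ell P_\ell.\tag{18}$$

**Smoothness.** For any $y$,

$$\sum_{\ell\ge2}\langle v_\ell,y\rangle^2\le3\sum_{\ell\ge2}\big(\|P_{\ell-1}y\|^2+2\|P_\ell y\|^2+\eta^2\|y\|^2\big)\le10\|y\|^2.$$

The quadratic terms of (8) contribute at most $I$ to the Hessian, and so do the terms containing $\nabla^2\psi_{\ell-1}$. Thus $\nabla^2f_i\preceq12I$.

**Heterogeneity.** Since $\|v_\ell\|\le3$,

$$\|\nabla f_i-\nabla f\|\le c_1+6\sum_{\ell\ge2}c_\ell\le2c_1.$$

**The minimizer.** At $x^\star$ we have $\psi_\ell=1$, $\nabla\psi_\ell=0$, $R=2$ and $\nabla R=0$. The argument of $\phi$ at level $\ell$ is $3-(s_\ell\rho_\ell+2\eta)/c_\ell\ge1$, so $\phi'=1$. Therefore

$$\nabla f(x^\star)=\sum_\ell(\mu_\ell\rho_\ell-c_\ell s_\ell)u_\ell=0.$$

If $\psi_n(x)=0$, then $\|P_n(x-x^\star)\|^2\ge\rho_n^2/2$. By (18), $f(x)-f(x^\star)\ge\mu_n\rho_n^2/8=c_ns_n\rho_n/8$. ∎

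### B.2. Proof of Lemma 8

**Few vectors do not locate $u_\ell$.** Let $S\subseteq[N]$ have size $m$, with $1\le m\le M_\ell$. By symmetry, the projection of $u_\ell$ on $\operatorname{span}\{a_{\ell,i}:i\in S\}$ is a multiple of $\sum_{i\in S}a_{\ell,i}$. This sum has squared norm $m(1-m/N)+m^2s_\ell^2$, and its inner product with $u_\ell$ is $ms_\ell$. The squared norm of the projection is therefore

$$\frac{ms_\ell^2}{1-m/N+ms_\ell^2}\le\frac13.\tag{19}$$

The inequality is equivalent to $m(1+2Ns_\ell^2)\le N$. For empty $S$ the projection is zero.

**Fixing who speaks.** Silence can carry information. We handle this by a union bound over all patterns of uploads.

Fix the protocol's randomness. A *pattern* $\Pi\in\{0,1\}^{N\times J}$ specifies which clients upload in which steps. We consider only patterns with fewer than $\sum_\ell M_\ell$ uploads.

A pattern determines a current level $\ell$ and a set $S$ of clients as follows. Start with $\ell=1$ and $S=\emptyset$. After each step, add that step's uploaders to $S$. If now $|S|\ge M_\ell$, increase $\ell$ by one and empty $S$. The bound on uploads ensures that $\ell$ never exceeds $n$. Before every step, and at the end, $|S|\le M_\ell-1$.

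Let $f_i^{[\ell]}$ be (8) with its last sum truncated at $\ell$. It depends only on $a_{\ell,i}$ and on the vectors in blocks below $\ell$.

In the *forced run* for $\Pi$, queries made at current level $\ell$ are answered using $f_i^{[\ell]}$. Clients upload exactly when $\Pi$ prescribes, sending a dummy message if the protocol would have kept them silent. By induction on the steps, a query of client $i$ at level $\ell$ is a function of

- the vectors in blocks below $\ell$, and
- the at most $M_\ell$ vectors $a_{\ell,j}$ with $j\in S\cup\{i\}$.

The same holds for the output, with $S$ in place of $S\cup\{i\}$.

**All forced queries miss the next gate.** Call a point $x$ *blind at level $\ell$* if

$$\langle u_{\ell'},x\rangle\le0.6\|P_{\ell'}x\|\quad(\ell'\ge\ell),\qquad |\langle a_{\ell',j},x\rangle|\le\frac\eta2\|x\|\quad(\ell'>\ell,\ j\le N).$$

Let $x$ be a query or the output of a forced run, made at level $\ell$. Condition on the vectors that determine it.

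The component of $u_\ell$ orthogonal to the conditioned vectors $a_{\ell,j}$ is rotation invariant in a space of dimension at least $d'-N$. The vectors in each higher block are rotation invariant in that block. A uniform unit vector $v$ in such a space satisfies

$$\Pr\big(|\langle v,y\rangle|>\tfrac\eta4\|y\|\big)\le2e^{-(d'-N)\eta^2/32}$$

for each fixed $y$. Now use (19), $1/\sqrt3+\eta/4<0.6$ and $\|a_{\ell',j}\|\le\sqrt2$. The point $x$ fails to be blind with probability at most $2n(N+1)e^{-(d'-N)\eta^2/32}$.

There are at most $2^{NJ}$ patterns, each with at most $NJ+1$ such points. For $d'$ as in the lemma, all these points are blind with probability at least $1/2$. Call this event $\mathcal E$.

**The real run is a forced run.** Suppose that $x$ is blind at level $\ell$. For $\ell'\ge\ell$,

$$\|P_{\ell'}x/\rho_{\ell'}-u_{\ell'}\|^2\ge\min_{r\ge0}(r^2-1.2r+1)=0.64>\tfrac12.$$

So $\psi_{\ell'}$ vanishes near $x$. Since $R(x)\ge\max\{2,\|x\|\}$, the argument of $\phi$ at every level above $\ell$ is strictly negative near $x$. Hence $f_i=f_i^{[\ell]}$ in a neighborhood of $x$.

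On $\mathcal E$, let $\Pi$ be the pattern of the real run. By induction on the steps, the real run and the forced run for $\Pi$ make the same queries, receive the same answers and send the same messages. Their outputs are therefore equal. This output is blind at some level $\ell\le n$, so $\psi_n(\hat x)=0$. Averaging over the protocol's randomness proves the lemma. ∎
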